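\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Coob}{C^{\mathrm{OOB}}}
\newcommand{\Ctest}{C^{\mathrm{test}}}

\begin{document}

\title{Worst-Case Accuracy of the Out-of-Bag Concordance Index\\ for Forests with Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random forests for repairable systems are assessed by the out-of-bag (OOB) concordance index, and the number of trees is chosen by waiting for this index to stabilize. This paper asks how far the index can be from its value on new systems when nothing is assumed about the data or the trees. For $n$ systems and $B$ trees, we show that the worst-case root mean squared error is of exact order $\min\{1,\sqrt{B/n}\}$. The index is therefore uniformly consistent if and only if $B=o(n)$. When $B/n\to\rho$, we determine the exact limit of the largest expected index that any base learner can report on uninformative covariates. For a binary outcome of prevalence $\pi$, the corresponding area under the ROC curve is $\Phi(\sqrt{\rho/\{2\pi(1-\pi)\}})$. Ordinary mean cumulative function trees on a finite covariate space have a negative bias at the same scale, which is found explicitly.
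\end{abstract}

\noindent\textbf{Key words:} {\em Concordance Index, Out-of-Bag Error, Random Forests, Recurrence Data, Hypercontractivity.}

\section{Introduction}
A reliability model for a fleet is often used to decide which systems to inspect first. Its quality is then measured by the concordance index (C-index) of \cite{Harrell}, the proportion of pairs of systems that it ranks correctly. A random forest offers an estimate of this index without a test set: each system is scored by the trees that did not see it, and the scores are pooled and compared \citep{Ishwaran}. We begin with an example in which much depends on this estimate.

\subsection{Motivating Example and Challenges}\label{sec:mot}
The RF-R algorithm of \cite{LiuPan} averages trees whose terminal nodes carry estimates of the Mean Cumulative Function (MCF) of a failure process. Its OOB C-index stands in for cross-validation, measures covariate importance, and determines the number of trees. One example in that paper uses 500 trees for 200 systems. In its case study of 8232 oil and gas wells, the index is followed over the first 100 trees and levels off after about 50.

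Can this index be trusted however the trees are grown, and does it become more trustworthy as trees are added? There are three obstacles to an answer.
\begin{itemize}
\item (\textit{Leakage within pairs}) The score of system $i$ does not use its own failures. But it is compared with the score of system $j$, and about 63\% of the trees behind that score were trained on system $i$.
\item (\textit{No natural scale}) The C-index is unchanged when all scores are multiplied by a small positive number. Showing that one system has a numerically small effect on the predictions therefore does not control it.
\item (\textit{Arbitrary trees}) A prediction may come from a greedy split search followed by a penalized fit. It may have atoms or heavy tails, and a single real number can encode the whole bootstrap sample.
\end{itemize}

\subsection{Overview and Literature Review}
We show that the answer is governed by the ratio $B/n$ of trees to systems. The Monte Carlo noise of a small forest conceals the leakage, whatever the trees do. Adding trees reduces the noise and exposes the leakage.

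That pooling held-out predictions can bias a rank statistic is known. \cite{Parker} described the effect for the cross-validated area under the ROC curve (AUC), and \cite{Airola} compared remedies. \cite{Austin} observed that predicting minus the training mean gives a leave-one-out AUC of one on any data. Our extremal learner is a bootstrap variant of their example. \cite{Janitza} studied a related bias of the OOB classification error by simulation.

The closest general guarantees are those of \cite{Soloff}, extended by \cite{BarberSamworth}. For any bounded base learner, deleting a randomly chosen observation changes the infinitely bagged prediction by $O(n^{-1/2})$ in root mean square. We borrow their idea of averaging over the deleted observation, but the second obstacle prevents a direct use of their results. We know of no earlier bound on the error of the pooled OOB C-index or AUC that holds for all learners.

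Section~\ref{sec:main} defines the index and states the two main results. Section~\ref{sec:pair} treats a pairwise version, and Section~\ref{sec:case} returns to RF-R. The proofs are collected in the Appendix.

\section{The OOB C-index of an Arbitrary Forest}\label{sec:main}
\subsection{Overview}
The data are independent and identically distributed (i.i.d.) records $Z_i=(X_i,Y_i)$, $i=1,\dots,n$. Here $X_i$ contains the covariates, static or dynamic, and $Y_i$ is the possibly censored failure history. A \emph{learner} is any measurable rule that turns a list of $n$ records and a random seed into a real function $f(x)$, such as the estimated MCF at a chosen age. We call $f$ a tree, although no structure is imposed on it.

Trees $f_1,\dots,f_B$ are grown with independent seeds on independent bootstrap samples, each consisting of $n$ draws with replacement. Let $\gamma_i(b)$ indicate that system $i$ is absent from sample $b$, and call $\gamma_i(\cdot)$ the \emph{mask} of system $i$. With the convention $0/0=0$, the OOB score is
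\begin{equation}\label{eq:score}
S_i=\frac{1}{K_i}\sum_{b=1}^B\gamma_i(b)f_b(X_i),\qquad K_i=\sum_{b=1}^B\gamma_i(b).
\end{equation}
We write $q=e^{-1}$ for the limiting probability of being out of bag.

\subsection{Technical Details}
Histories are compared by a kernel $\kappa(y,y')=-\kappa(y',y)\in[-1,1]$. The main example is
\begin{equation}\label{eq:kappa}
\kappa(y,y')=\sgn\{R(y)-R(y')\},
\end{equation}
where $R$ is an observed reliability measure, such as a failure count or a mean intensity. Harrell's comparison of censored lifetimes and the comparison of counts over a common follow-up period \citep{Kim} are also kernels. The OOB C-index is
\begin{equation}\label{eq:C}
\Coob=\frac12+\frac{1}{2n(n-1)}\sum_{i\ne j}h_{ij},\qquad h_{ij}=\kappa(Y_i,Y_j)\sgn(S_i-S_j).
\end{equation}
Ties receive half credit. To discard pairs with $\kappa=0$, as the AUC does, one divides $\Coob-1/2$ by the proportion of remaining pairs. This proportion is an ordinary $U$-statistic and does not involve the learner.

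For the test value, take two new systems, give them independent masks of i.i.d.\ Bernoulli$(q)$ variables, and compute their scores $S,S'$ by \eqref{eq:score}. Define
\[
\Ctest=\frac12+\frac12\E\{\kappa(Y,Y')\sgn(S-S')\mid f_1,\dots,f_B\}.
\]
New systems are thus scored in the same way as training systems, but without leakage. If $X$ and $Y$ are independent, then $\Ctest=1/2$.

The masks cannot be omitted from this definition in an assumption-free theory. Adding to each tree an independent normal constant of huge variance leaves the ranking by the full forest unchanged, yet turns every comparison of systems with different masks into nearly a coin toss. Section~\ref{sec:pair} gives a version whose target is the C-index of an ordinary forest.

\subsection{Theoretical Results}
\begin{proposition}[worst-case error]\label{p:rate}
There is an absolute constant $c_2$ such that, for every data distribution, kernel and learner, and all $n\ge2$ and $B\ge1$,
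\begin{equation}\label{eq:upper}
\E(\Coob-\Ctest)^2\le c_2\,\frac Bn .
\end{equation}
Conversely, there are absolute constants $c_1>0$ and $n_0$, and a distribution and kernel, such that for every $n\ge n_0$ some learner satisfies
\begin{equation}\label{eq:lower}
\E(\Coob-\Ctest)\ge c_1\min\{1,\sqrt{B/n}\}\qquad\text{for all }B\ge2 .
\end{equation}
\end{proposition}

The upper bound needs no boundedness, moment, continuity or stability condition, and contains no logarithmic factor. Together the two bounds show that $\Coob$ is consistent uniformly over learners and distributions exactly when $B=o(n)$.

The next result describes the transition. Let $R,R'$ be independent copies of $R(Y)$, and let $\Phi$ be the standard normal distribution function. For $0\le\rho<\infty$, set
\begin{equation}\label{eq:Cstar}
C^*(\rho)=\sup_g\ \E\,\Phi\Big(\sqrt{\rho/2}\;|g(R)-g(R')|\Big),
\end{equation}
where $g$ ranges over functions that are nondecreasing on a set carrying the law of $R$ and satisfy $\Var g(R)\le1$. Set $C^*(\infty)=1-\PP(R=R')/2$.

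\begin{proposition}[largest index on pure noise]\label{p:exact}
Fix a distribution under which $X$ has no atoms and is independent of $Y$, and use the kernel \eqref{eq:kappa}. If $n\to\infty$ and $B/n\to\rho\in[0,\infty]$, then
\[
\sup_{\text{\rm learners}}\E\,\Coob\to C^*(\rho),\qquad
\inf_{\text{\rm learners}}\E\,\Coob\to 1-C^*(\rho).
\]
In particular, if $R$ is Bernoulli$(\pi)$ with $0<\pi<1$, the largest expected OOB AUC converges to
\begin{equation}\label{eq:auc}
\Phi\left(\sqrt{\frac{\rho}{2\pi(1-\pi)}}\right).
\end{equation}
\end{proposition}

The supremum is approached by trees with no splits, which return minus the sum of $g(R(Y_j))$ over the \emph{distinct} systems in the bootstrap sample. The main content of the proposition is that no use of covariates, heavy tails or encoding does better. For rare failures, \eqref{eq:auc} depends essentially on $B/(n\pi)$, the number of trees per failing system.

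A bound free of the law of $R$ follows. If a variable of variance at most one has quantile function $Q$, and $U,U'$ are independent uniforms, then $\E|Q(U)-Q(U')|=4\Cov(Q(U),U)\le2/\sqrt3$. By Jensen's inequality,
\[
C^*(\rho)\le\Phi\big(\sqrt{2\rho/3}\big).
\]

\section{Extension to Pairwise OOB Comparisons}\label{sec:pair}
The leakage within a pair disappears if the pair is compared only by trees that saw neither system. This is the leave-pair-out idea of \cite{Yousef} and \cite{Airola}. Replace $S_i-S_j$, in both $\Coob$ and $\Ctest$, by
\[
\sum_{b=1}^B\gamma_i(b)\gamma_j(b)\{f_b(X_i)-f_b(X_j)\},
\]
and call the results $\Coob_2$ and $\Ctest_2$. The latter is the usual test C-index of a subforest that keeps each tree with probability $q^2$, averaged over the choice of subforest.

\begin{proposition}\label{p:pair}
The bound \eqref{eq:upper} holds for $\Coob_2-\Ctest_2$. If $X$ and $Y$ are independent, then $\E\,\Coob_2=1/2$ for every learner and every $B$.
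\end{proposition}

\section{Case Study: The Motivating Example Revisited}\label{sec:case}
The extremal learner is artificial, but ordinary trees show the same transition. The consistency theory of \cite{LiuPan} assumes a finite covariate space. Suppose that each covariate value has a positive probability of failure, that the minimum node size $d_0$ is fixed, and that $B=O(n)$. With probability tending to one, every bootstrap sample then contains at least $d_0$ failing systems at every covariate value. A tree grown until no admissible split remains has one terminal node per value.

If no system is censored before age $t$, and $R$ counts failures up to $t$, the pooled MCF estimate at $t$ on such a node is the average of $R$. We therefore consider the learner for which $f(x)$ is the average of $R$ over the draws with covariate $x$, or zero if there are none.

\begin{proposition}[bias of MCF trees]\label{p:mcf}
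Let $X$ take finitely many values, with probabilities $\mu_x>0$. Assume $\E R^4<\infty$ and $\sigma_x^2=\Var(R\mid X=x)>0$. For the above learner and the kernel \eqref{eq:kappa}, if $B/n\to\rho\in(0,\infty)$, then
\[
\E(\Coob-\Ctest)\to-\sum_x\mu_x^2\left\{\E\,\Phi\left(\sqrt{\frac{\rho}{2(e-1)\mu_x}}\;\frac{|R_x-R_x'|}{\sigma_x}\right)-\frac12\right\},
\]
where $R_x,R_x'$ are independent with the law of $R$ given $X=x$.
\end{proposition}

The limit is strictly decreasing in $\rho$. In this setting an OOB curve that levels off while $B\ll n$ has not reached its final value: it declines once $B$ is comparable with $n$, and the earlier level is the correct one.

Table~\ref{tab} evaluates the limiting formulas for a binary outcome at the fleet sizes of Section~\ref{sec:mot}. The prevalences are illustrative, and the entries are not results for the data of \cite{LiuPan}. The comparisons in that paper that use separate test sets are unaffected.

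\begin{table}[h]
\centering
\begin{tabular}{rrrcc}
\hline
$n$ & $B$ & $\pi$ & Largest over learners & Plain average, no splits\\
\hline
200 & 500 & 0.50 & 0.987 & 0.044\\
8232 & 100 & 0.50 & 0.562 & 0.453\\
8232 & 500 & 0.05 & 0.788 & 0.271\\
\hline
\end{tabular}
\caption{Limiting expected OOB AUC on pure noise at $\rho=B/n$, from Propositions~\ref{p:exact} and~\ref{p:mcf}. The test value is $0.5$ throughout.}\label{tab}
\end{table}

\section{Conclusions}
The OOB C-index estimates its test counterpart with root mean squared error $O(\sqrt{B/n})$ for every way of growing the trees, and this order cannot be improved for $2\le B\le n$. When $B$ is proportional to $n$, its limiting expected value on pure noise can be as low as $1-C^*(\rho)$ and as high as $C^*(\rho)$. These are worst-case statements, and a particular forest may be far more accurate. Still, Proposition~\ref{p:mcf} shows that adding trees can increase the bias even for standard MCF trees. Computing the index on groups of $o(n)$ trees retains the guarantee, and pairwise comparison removes the bias on pure noise.

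\appendix
\section*{Appendix: Proof of Propositions 1--4}
Throughout, $c$ denotes a positive absolute constant that may change between occurrences. We take $n$ large, since \eqref{eq:upper} is trivial for bounded $n$.

\subsection*{A.1 Three lemmas on a single bootstrap sample}
In this subsection the data are fixed. Let $P$, with expectation $E$, be the law of $n$ uniform draws from a pool of $N$ systems, $|N-n|\le4$, together with a seed and auxiliary uniform variables. Let $\gamma_j$ indicate that system $j$ is not drawn, and put $\chi_J=\prod_{j\in J}(\gamma_j-q)$.

All systems in $J$ are missed with probability $(1-|J|/N)^n$. By inclusion and exclusion,
\begin{equation}\label{eq:near}
\text{any eight of the $\gamma_j$ have joint law within $O(1/n)$ of i.i.d.\ Bernoulli$(q)$.}
\end{equation}
Their pairwise covariances are equal, negative and $O(1/n)$. The largest eigenvalue of their covariance matrix is thus $q(1-q)+O(1/n)$, and every square-integrable $G$ satisfies
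\begin{equation}\label{eq:bessel}
\sum_j\Cov(G,\gamma_j)^2\le\{q(1-q)+O(1/n)\}\,EG^2 .
\end{equation}

The first lemma transfers the level-$k$ inequalities of Boolean analysis to the bootstrap.

\begin{lemma}\label{l:level}
If $P(D)>0$, then $\sum_{1\le|J|\le8}E(\chi_J\mid D)^2\le cP(D)^{-1/10}$.
\end{lemma}
\begin{proof}
The bootstrap counts are $N$ independent Poisson$(1)$ variables conditioned on having total $n$, an event of probability at least $cn^{-1/2}$. Before this conditioning, given which $k$ counts are positive, the total is a sum of $k$ independent zero-truncated Poisson variables, each of mean less than $1.6$. It equals $n$ with probability $O(n^{-1/2})$, by Chebyshev's inequality if $k\le n/2$ and by the local limit theorem otherwise. By Bayes' formula, $(\gamma_j)$ has a bounded density with respect to the i.i.d.\ Bernoulli$(q)$ law.

Under the latter law, a multilinear polynomial of degree at most eight has $L^{20}$ norm at most $c$ times its $L^2$ norm \citep[Theorem 10.21]{ODonnell}. Put $a_J=E(\chi_J\mid D)$ and $H=\sum a_J\chi_J$. Then
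\[
\sum a_J^2=E(H\mid D)\le P(D)^{-1/20}(EH^{20})^{1/20}\le cP(D)^{-1/20}\Big(\sum a_J^2\Big)^{1/2}.\qedhere
\]
\end{proof}

Let $V=(V_1,V_2)$ be any random vector on this space, with law $F$. Using the auxiliary variables to split atoms, write $V_k=Q_k(U_k)$ with $Q_k$ nondecreasing and $U_k$ uniform on $(0,1)$. Put $U=(U_1,U_2)$, $m(u)=\min(u,1-u)$ and $p=\min\{m(U_1),m(U_2)\}$.

For a bounded random variable $\varphi$, let $\varphi_l$ be its conditional expectation given the dyadic square of side $2^{-l}$ that contains $U$. Define
\[
d_l=\varphi_l-\varphi_{l-1},\qquad A_l(\varphi)=\{E(d_l^2p^{-1/2})\}^{1/2},\qquad
\|\varphi\|_V=\sum_{l\ge1}2^{-l/8}A_l(\varphi).
\]
The last quantity is a seminorm that vanishes on constants. Associate with $\varphi$ the signed measure $\nu(\cdot)=E[(\varphi-E\varphi)I\{V\in\cdot\}]$.

For a signed measure $\mu$ on the plane, let $|\mu|_O$ be the supremum of $|\mu(O_1\times O_2)|$ over half-lines $O_1,O_2$. Convolution satisfies $|\mu*\mu'|_O\le|\mu|_O\|\mu'\|_{\rm TV}$, where $\|\mu'\|_{\rm TV}$ is the total mass of $|\mu'|$.

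\begin{lemma}\label{l:smooth}
For every $V$,
\begin{equation}\label{eq:budget}
\sum_{1\le|J|\le8}\|\chi_J\|_V^2\le c .
\end{equation}
For all integers $K,K'\ge0$, with primes denoting a second choice of $(P,V,\varphi)$,
\begin{align}
|F^{*K}*\nu|_O&\le\frac{c\|\varphi\|_V}{\sqrt{K+1}},\label{eq:one}\\
|F^{*K}*\nu*(F')^{*K'}*\nu'|_O&\le\frac{c\|\varphi\|_V\|\varphi'\|_{V'}}{\sqrt{(K+1)(K'+1)}}.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi_l$ be the probability of the level-$l$ square containing $U$, so that $E\pi_l^{-1}\le4^l$. Lemma~\ref{l:level} gives $\sum_Jd_l(\chi_J)^2\le c\pi_l^{-1/10}$ pointwise. By the inequalities of H\"older and Jensen,
\[
\sum_JA_l(\chi_J)^2\le c(E\pi_l^{-3/10})^{1/3}(Ep^{-3/4})^{2/3}\le c\,4^{l/10}.
\]
Since $1/10<1/8$, Minkowski's inequality yields \eqref{eq:budget}.

Put $\nu_l(\cdot)=E[d_lI\{V\in\cdot\}]$. As $V$ is a function of $U$, martingale convergence gives $\nu=\sum_l\nu_l$ in total variation. We claim that
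\begin{equation}\label{eq:levels}
\|F^{*K}*\nu_l\|_{\rm TV}\le\frac{A_l(\varphi)}{\sqrt{K+1}},\qquad
|F^{*K}*\nu_l|_O\le\frac{c\,2^{-l/4}A_l(\varphi)}{\sqrt{K+1}}.
\end{equation}
Take $K+1$ independent copies of $(V,d_l)$. By symmetry, $F^{*K}*\nu_l$ is the law of the sum of the copies of $V$, weighted by the average of the copies of $d_l$. This average has $L^2$ norm at most $A_l(\varphi)/\sqrt{K+1}$, which proves the first bound.

For the second bound, let $\Sigma\sim F^{*K}$ and define
\[
G(u_1,u_2)=\PP\{\Sigma_k+Q_k(u_k)\in O_k,\ k=1,2\},\qquad G_k(u)=\PP\{\Sigma_k+Q_k(u)\in O_k\}.
\]
Each $G_k$ is monotone, and $|G(u)-G(u')|\le\sum_k|G_k(u_k)-G_k(u'_k)|$.

The variable $G_k(U_k)$ is the conditional expectation of a symmetric indicator of $K+1$ i.i.d.\ variables given one of them. The $K+1$ such conditional expectations, once centered, are orthogonal projections of that indicator. Hence $\Var G_k(U_k)\le1/\{4(K+1)\}$. Monotonicity also gives $\Var G_k(U_k)\ge m(u)\{G_k(u)-G_k(1/2)\}^2/2$ for every $u$. Therefore the monotone function
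\[
H_k=\sqrt{K+1}\,\{G_k-G_k(1/2)\}\quad\text{satisfies}\quad|H_k(u)|\le m(u)^{-1/2}.
\]
Let $\eta=2^{1-l}$, and let $\tilde u$ be the center of the dyadic interval of length $\eta$ containing $u$. Since $m(\tilde u)\ge m(u)/2$, we have $|H_k(u)-H_k(\tilde u)|\le3m(u)^{-1/2}$, and
\[
\int_0^1\{H_k(u)-H_k(\tilde u)\}^2m(u)^{1/2}du\le3\int_0^1|H_k(u)-H_k(\tilde u)|\,du\le c\eta^{1/2}.
\]
In the last step, the two end intervals are handled by integrating $3m^{-1/2}$. The other intervals, if any, contribute at most $\eta|H_k(1-\eta)-H_k(\eta)|\le2\eta^{1/2}$ to the integral.

Finally, $E\{d_lG(\tilde U)\}=0$, so $(F^{*K}*\nu_l)(O_1\times O_2)=E[d_l\{G(U)-G(\tilde U)\}]$. The Cauchy--Schwarz inequality with weights $p^{\mp1/2}$, together with $p\le m(U_k)$, proves the second bound in \eqref{eq:levels}.

Summing over $l$ gives \eqref{eq:one}. For \eqref{eq:two}, expand both signed measures. In the term $(l,l')$, apply the second bound in \eqref{eq:levels} to the factor with the larger index and the first bound to the other. Then use $2^{-\max(l,l')/4}\le2^{-l/8}2^{-l'/8}$.
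\end{proof}

The last lemma says that including a system acts on a long sum of trees only as a shift, and that the sum contains enough normal noise to hide part of this shift. Its proof uses the separation into center and tails familiar from the uniform limit theorem of \cite{Kolmogorov}. Write $d_{\rm K}$ for the Kolmogorov distance.

\begin{lemma}\label{l:shift}
Suppose $K/n\to q(1-q)\rho$ with $0<\rho<\infty$. For a real random variable $V$, let $F_{j,\iota}$ be its law given $\gamma_j=\iota$. There are numbers $v\ge0$, $t_j$ and $\varepsilon_j$, and probability laws $H_j$, such that
\[
d_{\rm K}(F_{j,0}^{*K},\,F_{j,1}^{*K}*\delta_{t_j})\le\varepsilon_j,\qquad
d_{\rm K}(F_{j,1}^{*K},\,H_j*\mathcal N(0,v^2))\le\varepsilon_j,
\]
and, uniformly in $V$,
\[
\frac1N\sum_j\varepsilon_j=o(1),\qquad\frac1N\sum_jt_j^2\le\{\rho+o(1)\}v^2 .
\]
The construction commutes with relabeling of the pool.
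\end{lemma}
\begin{proof}
Consider any sequence of variables $V$, and choose $j$ uniformly from the pool. The symbols $O_p$ and $o_p$ include the randomness of this choice. Write $V=Q(U)$ as above, and put $\eta=n^{-2/3}$ and $M=\{\eta<U\le1-\eta\}$. Subtracting a constant, we may assume $E(V\mid M)=0$. Let $s^2=E(V^2\mid M)$ and $r=Q(1-\eta)-Q(\eta)$, so that $|V|\le r$ on $M$.

\emph{The tails.} Up to a null set, any interval $(0,u]\subset(0,\eta]$ is a union of dyadic subintervals of $(0,\eta]$, at most one per level. Lemma~\ref{l:level} and Minkowski's inequality give
\[
\Big\{\sum_j\sup_{u\le\eta}\big(E[(\gamma_j-q)I\{U\le u\}]\big)^2\Big\}^{1/2}
\le c\sum_{l\ge0}\{2^l(\eta2^{-l})^{1.9}\}^{1/2}\le c\eta^{0.95}.
\]
The upper tail is treated in the same way. Conditioning on $\gamma_j=\iota$ therefore changes the probabilities of all intervals within the tails of $U$ by $O_p(\eta^{0.95}n^{-1/2})+O(\eta/n)=o_p(1/n)$.

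We may thus replace $F_{j,\iota}$ by the mixture that draws $V$ from $P(\cdot\mid M^c)$ with probability $2\eta$, and from $P(\cdot\mid M,\gamma_j=\iota)$ otherwise. This changes the $K$-fold convolution by $o_p(1)$ in $d_{\rm K}$. Among $K$ draws from the mixture, the number $L$ of tail draws is binomial and of order $n^{1/3}$. The law $H$ of their sum does not depend on $j$ or $\iota$.

\emph{The center.} Let $m_{j,\iota}=E(V\mid M,\gamma_j=\iota)$. Since $P(M\mid\gamma_j=\iota)=1-O(\eta)$,
\begin{equation}\label{eq:mdiff}
|m_{j,0}-m_{j,1}|=\{1+o(1)\}\frac{|\Cov(VI_M,\gamma_j)|}{q(1-q)}
\end{equation}
uniformly in $j$. Applying \eqref{eq:bessel} to $VI_M$ and $V^2I_M$ also gives
\[
m_{j,\iota}=O_p(sn^{-1/2}),\qquad E(V^2\mid M,\gamma_j=\iota)=s^2\{1+o(1)\}+O_p(rsn^{-1/2}).
\]
We claim that, for $\iota=0,1$,
\begin{equation}\label{eq:gauss}
d_{\rm K}\big(F_{j,\iota}^{*K},\,H*\mathcal N(Km_{j,\iota},Ks^2)\big)=o_p(1).
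\end{equation}
If $s=0$, the central draws vanish and the claim is clear. If $s>0$ and $s\ge rn^{-5/12}$, the central variance is $s^2\{1+o_p(1)\}$. Given $L$, the Berry--Esseen error for the central sum is $O_p(r/(s\sqrt K))=o_p(1)$. Since $L/K\to0$, the claim follows.

If $0<s<rn^{-5/12}$, both the central sum and the normal variable in \eqref{eq:gauss} are $O_p(rn^{1/12})$. Generate each tail draw by first drawing a lower and an upper value, which differ by at least $r$, and then tossing a fair coin. By \cite{Erdos}, a sum of $L$ such independent two-point choices falls in any half-open interval of length $r$ with probability at most $cL^{-1/2}$. A perturbation of size at most $rn^{1/8}$, independent of the tail sum given $L$, therefore changes its distribution function by $O_p(n^{1/8-1/6})$. Both laws in \eqref{eq:gauss} are then $o_p(1)$-close to $H$, and the claim holds again.

Take $v^2=Ks^2$, $t_j=K(m_{j,0}-m_{j,1})$ and $H_j=H*\delta_{Km_{j,1}}$. Let $\varepsilon_j$ be the sum of the two distances in \eqref{eq:gauss}; it is bounded, so its average tends to zero. By \eqref{eq:mdiff} and \eqref{eq:bessel},
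\[
\frac1N\sum_jt_j^2\le\{1+o(1)\}\frac{K^2s^2}{Nq(1-q)}=\{\rho+o(1)\}v^2.\qedhere
\]
\end{proof}

\subsection*{A.2 Proof of the upper bound in Proposition 1, and of Proposition 3}
\emph{Four experiments.} Take i.i.d.\ records $Z_1,\dots,Z_{n+4}$. For $\theta\in\{0,1\}^2$, form a training set of size $n$ from
\begin{itemize}
\item systems $9,\dots,n+4$;
\item systems $1,2$ if $\theta_1=1$, and systems $5,6$ otherwise;
\item systems $3,4$ if $\theta_2=1$, and systems $7,8$ otherwise.
\end{itemize}
Score systems $1,\dots,4$, using their OOB masks if they are in the training set and independent Bernoulli$(q)$ masks if not. Let $e_\theta=\E(h_{12}h_{34})$ in this experiment. For any quantity indexed by $\theta$, write $\Delta e=e_{11}-e_{10}-e_{01}+e_{00}$. Expanding the square and using exchangeability gives
\[
4\,\E(\Coob-\Ctest)^2=\Delta e+O(1/n),
\]
where the error comes from overlapping pairs in \eqref{eq:C}.

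The \emph{pattern} of tree $b$ is $a(b)=(\gamma_1(b),\dots,\gamma_4(b))$. The patterns are independent of the data. By \eqref{eq:near}, their joint law in each experiment is within $O(B/n)$ in total variation of the i.i.d.\ Bernoulli$(q)$ law. It suffices, then, to fix the patterns and bound the corresponding conditional version of $\Delta e$ by $cB/n$.

\emph{A common reference law.} Fix the data as well. We have
\[
(S_1-S_2,\,S_3-S_4)=\sum_bV_{a(b)}(\omega_b),
\]
where $\omega_b$ comprises the sample and seed of tree $b$, and
\[
V_a=\left(\frac{a_1f(X_1)}{K_1}-\frac{a_2f(X_2)}{K_2},\ \frac{a_3f(X_3)}{K_3}-\frac{a_4f(X_4)}{K_4}\right).
\]
Let $P_a$ be the law in Section A.1 for the pool $\{1,\dots,n+4\}\setminus\{i\le4:a_i=1\}$. Define two events under $P_a$:
\begin{align*}
D_1&=\{\text{5 and 6 are not drawn, and each $i\in\{1,2\}$ with $a_i=0$ is drawn}\},\\
D_0&=\{\text{no $i\in\{1,2\}$ with $a_i=0$ is drawn}\}.
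\end{align*}
Define $D_1',D_0'$ likewise from systems $3,4,7,8$. In experiment $\theta$ the $\omega_b$ are independent, and a tree of pattern $a$ has law $P_a(\cdot\mid D_{\theta_1}\cap D'_{\theta_2})$. Let $w_a^\theta$ be the density of this law with respect to $P_a$.

Let $u_\iota$ and $u'_\iota$ be the indicators of $D_\iota$ and $D'_\iota$, divided by their probabilities under i.i.d.\ Bernoulli$(q)$ indicators. These are multilinear polynomials in the $\gamma_j-q$, with bounded coefficients and constant term one. The primed and unprimed polynomials involve disjoint variables. By \eqref{eq:near}, $w_a^\theta$ equals $u_{\theta_1}u'_{\theta_2}$ times a constant $1+O(1/n)$. Moreover, $(u_1-u_0)(u'_1-u'_0)$ contains only terms of degree at least two. With $J$ ranging over subsets of $\{1,\dots,8\}$ in the pool, it follows that
\[
\|w_a^\theta\|_{V_a}\le c\sum_{|J|\ge1}\|\chi_J\|_{V_a},\qquad
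\|\Delta w_a\|_{V_a}\le c\sum_{|J|\ge2}\|\chi_J\|_{V_a}+\frac cn\sum_{|J|\ge1}\|\chi_J\|_{V_a}.
\]
The vector $V_a$ evaluates the tree only at systems outside the pool. Averaging over the data, exchangeability of the pool shows that $\E\|\chi_J\|^2_{V_a}$ depends only on $|J|$. By \eqref{eq:budget}, it is at most $cn^{-|J|}$. Hence, with $\delta=\max_{a,\theta}\|w_a^\theta\|_{V_a}$,
\begin{equation}\label{eq:small}
\E\delta^2\le c/n,\qquad\E\|\Delta w_a\|_{V_a}\le c/n .
\end{equation}

\emph{Taylor expansion.} Let $F_a$ and $F_a^\theta$ be the laws of $V_a$ under $P_a$ and $w_a^\theta P_a$, and put $\nu_a^\theta=F_a^\theta-F_a$. Let $\Psi_\theta(t)$ be the integral of $\sgn(x_1)\sgn(x_2)$ against the convolution over $b$ of the measures $F_{a(b)}+t\nu^\theta_{a(b)}$. The integrand is a signed sum of four indicators of products of half-lines.

The factor $\kappa(Y_1,Y_2)\kappa(Y_3,Y_4)$ is common to the four experiments and is bounded by one. It remains to prove $\E|\Delta\Psi(1)|\le cB/n$. We use
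\[
\Psi_\theta(1)=\Psi_\theta(0)+\Psi'_\theta(0)+\int_0^1(1-t)\Psi''_\theta(t)\,dt .
\]
The first term does not depend on $\theta$. The second is linear in the $\nu_a^\theta$, so \eqref{eq:one} with $K=0$ gives $|\Delta\Psi'(0)|\le c\sum_b\|\Delta w_{a(b)}\|_{V_{a(b)}}$. By \eqref{eq:small}, this has expectation at most $cB/n$.

The second derivative is a sum over ordered pairs $b\ne b'$. Its $(b,b')$ term contains the factor $\nu_a^\theta*\nu^\theta_{a'}$, where $a=a(b)$ and $a'=a(b')$. Let $B_a$ count the trees of pattern $a$. Among the remaining trees choose two disjoint groups, of patterns $a$ and $a'$, whose sizes satisfy $k+1\ge B_a/3$ and $k'+1\ge B_{a'}/3$. This is possible also when $a=a'$.

Since $F_a+t\nu_a^\theta=(1-t)F_a+tF_a^\theta$, the first group supplies a random number $L\sim\mathrm{Bin}(k,1-t)$ of factors $F_a$, and
\[
\E(L+1)^{-1/2}\le\{(k+1)(1-t)\}^{-1/2}.
\]
The second group independently supplies factors $F_{a'}$. All other factors are probability measures. By \eqref{eq:two}, the $(b,b')$ term is at most $c\delta^2/\{(1-t)\sqrt{B_aB_{a'}}\}$ in absolute value. There are 16 patterns, so
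\[
(1-t)|\Psi''_\theta(t)|\le c\delta^2\Big(\sum_a\sqrt{B_a}\Big)^2\le cB\delta^2 .
\]
Together with \eqref{eq:small}, this proves \eqref{eq:upper}.

For Proposition~\ref{p:pair}, repeat the argument with
\[
V_a=\big(a_1a_2\{f(X_1)-f(X_2)\},\ a_3a_4\{f(X_3)-f(X_4)\}\big),
\]
which again evaluates the tree only outside the pool. If $X$ and $Y$ are independent, the pairwise comparison of systems $i$ and $j$ is independent of $\kappa(Y_i,Y_j)$, which has mean zero. \qed

\subsection*{A.3 Proof of the lower bounds in Propositions 1 and 2}
Let $X$ be atomless and independent of $Y$, so that a learner can recognize repeated draws. Let $g_j=g(R(Y_j))$ have mean zero and variance one, with $g$ nondecreasing. Consider the trees
\[
f_b=-\sum_j\{1-\gamma_j(b)\}g_j .
\]
Let $K_{10}$ and $K_{01}$ count the trees with $(\gamma_1(b),\gamma_2(b))=(1,0)$ and $(0,1)$. Put
\[
\beta_b=\frac{\gamma_1(b)}{K_1}-\frac{\gamma_2(b)}{K_2},\qquad\alpha_1=\frac{K_{01}}{K_2},\qquad\alpha_2=\frac{K_{10}}{K_1}.
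\]
Then
\begin{equation}\label{eq:lin}
S_1-S_2=\alpha_1g_1-\alpha_2g_2+W,\qquad W=\sum_{j\ge3}\zeta_jg_j,\qquad\zeta_j=\sum_b\beta_b\{\gamma_j(b)-1\}.
\end{equation}
Condition on the two masks, with $K_1K_2>0$, so that $\sum\beta_b=0$ and $\sum|\beta_b|\le2$. Let $\tilde\gamma(b)$ be the vector $(\gamma_j(b))_{j\ge3}$ minus its conditional mean. These vectors are independent. By \eqref{eq:near}, their covariance matrices have diagonal entries $q(1-q)+O(1/n)$ and other entries $O(1/n)$, and
\begin{equation}\label{eq:zeta}
\zeta_j=\sum_b\beta_b\tilde\gamma_j(b)+O(1/n),\qquad\E(W^2\mid\text{masks})\le n\|\beta\|^2+c/n,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\emph{Proof of \eqref{eq:lower}.} Let $R$ be Bernoulli$(1/2)$ and $g(R)=2R-1$. Add an independent $\mathcal N(0,n)$ constant to each tree. This adds $\tau\xi$ to \eqref{eq:lin}, with $\tau^2=n\|\beta\|^2$ and $\xi$ standard normal. Comparing the outcomes $(g_1,g_2)=(1,-1)$ and $(-1,1)$ gives
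\[
\E\,\Coob-\tfrac12\ge\tfrac14\PP(|W+\tau\xi|<\alpha_1+\alpha_2).
\]
Since $q(1-q)>1/10$, the event $\{K_{10},K_{01}\ge B/10\}$ has probability at least $c$, uniformly in $B\ge2$. On this event, $\alpha_1+\alpha_2\ge1/5$ and $0<\tau^2\le20n/B$. By \eqref{eq:zeta}, $|W|\le2\tau+1/10$ with conditional probability at least $1/2$. For such $W$, the set $\{\xi:|W+\tau\xi|<1/5\}$ contains a subinterval of $[-3,3]$ of length $\min\{1,1/(10\tau)\}$. As $\Ctest=1/2$, this proves \eqref{eq:lower}.

\emph{Attaining $C^*(\rho)$.} We may assume that $R$ is nondegenerate. Omit the added constants, and let $0<\rho<\infty$. In probability, $\alpha_1,\alpha_2\to1-q$ and $B\|\beta\|^2\to2(1-q)/q$.

Expand $\|\sum_b\beta_b\tilde\gamma(b)\|^2$, given the masks. Each $\|\tilde\gamma(b)\|^2$ is an affine function of $\sum_{j\ge3}\gamma_j(b)$, with mean $nq(1-q)+O(1)$ and variance $O(n)$. The sum of the cross terms has mean zero and variance $O(n\|\beta\|^4)$. Also, $\sum_j\E\{\sum_b\beta_b\tilde\gamma_j(b)\}^4\le3n\|\beta\|^4$. Consequently, in probability,
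\[
\sum_{j\ge3}\zeta_j^2\to2(1-q)^2/\rho,\qquad\max_{j\ge3}|\zeta_j|\to0 .
\]
Given the bootstrap samples, Lindeberg's theorem applies to $W$. Jointly with $(Y_1,Y_2)$,
\[
(S_1-S_2)/(1-q)\ \Rightarrow\ g_1-g_2+\sqrt{2/\rho}\;\xi .
\]
Hence $\E\,\Coob\to\E\,\Phi(\sqrt{\rho/2}\,|g_1-g_2|)$, and we take the supremum over $g$. If $\rho=\infty$, then $W\to0$ in probability by \eqref{eq:zeta}, and any strictly increasing $g$ gives $C^*(\infty)$. \qed

\subsection*{A.4 Proof of the upper bound in Proposition 2}
The case $\rho=0$ follows from \eqref{eq:upper}, and $C^*(\infty)$ is a trivial upper bound. Let $0<\rho<\infty$, and consider any sequence of learners. Condition on the masks of systems 1 and 2. Outside an event of vanishing probability, $K_{10}/n$ and $K_{01}/n$ equal $q(1-q)\rho+o(1)$.

\emph{Reduction to a shift.} Apply Lemma~\ref{l:shift} to $V=f(X_1)/K_1$, with $K=K_{10}$ and the pool of all systems except 1. Denote its output at $j=2$ by $(v,t,\varepsilon)$. These quantities do not depend on $Y_1$. Exchangeability of $Z_2,\dots,Z_n$ gives
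\[
\E\varepsilon=o(1),\qquad\E(t^2/v^2)\le\rho+o(1).
\]
Interchanging systems 1 and 2 gives $(v',t',\varepsilon')$, which do not depend on $Y_2$. Choose constants $\epsilon_n\to0$ with $\PP(\varepsilon>\epsilon_n)+\PP(\varepsilon'>\epsilon_n)\to0$. Reset $v=t=0$ when $\varepsilon>\epsilon_n$, and do the same for the primed quantities.

Let $\mathcal G$ be generated by the two masks, $X_1$, $X_2$ and $Z_3,\dots,Z_n$. Given $\mathcal G$, the histories $Y_1,Y_2$ are i.i.d., and we may write $t=t(Y_2)$ and $t'=t'(Y_1)$. Let $T$ be computed like $S_1-S_2$, with the same masks, but from new trees whose samples consist of $n$ draws from systems $3,\dots,n$. Its law given the data depends only on $\mathcal G$. The first approximation in Lemma~\ref{l:shift} yields
\[
\E h_{12}=\E\big[\kappa(Y_1,Y_2)\sgn\{T+t(Y_2)-t'(Y_1)\}\big]+o(1).
\]
Write $R_i=R(Y_i)$. Interchanging $Y_1$ and $Y_2$ on the event $R_1<R_2$ gives
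\begin{equation}\label{eq:swap}
\E h_{12}=\E\Big(I\{R_1>R_2\}\big[\sgn\{T+t(Y_2)-t'(Y_1)\}-\sgn\{T+t(Y_1)-t'(Y_2)\}\big]\Big)+o(1).
\end{equation}

Let $v_*^2$ be the sum of the essential suprema of $v^2$ and $(v')^2$ given $\mathcal G$. For any attained values of $v$ and $v'$, the second approximation in Lemma~\ref{l:shift} places the conditional law of $T$ within $2\epsilon_n$ of a law with a normal convolution factor of variance $v^2+(v')^2$. Among intervals of a given length, the centered one has the largest normal probability. Thus, with $\psi(x)=2\Phi(\max\{x,0\})-1$ and $v_*>0$,
\begin{equation}\label{eq:conc}
\E\{\sgn(T+x)-\sgn(T+x')\mid\mathcal G\}\le2\psi\Big(\frac{x-x'}{2v_*}\Big)+8\epsilon_n
\end{equation}
for all $x,x'$. Put $G(y)=-\{t(y)+t'(y)\}/(2v_*)$, and $G=0$ if $v_*\in\{0,\infty\}$. When $v_*=0$, both shifts vanish and so does the bracket in \eqref{eq:swap}.

The Cauchy--Schwarz inequality gives $4G^2\le t^2/v^2+(t')^2/(v')^2$. From \eqref{eq:swap} and \eqref{eq:conc} we obtain
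\begin{equation}\label{eq:G}
\E\,\Coob\le\tfrac12+\E\big[I\{R_1>R_2\}\psi\{G(Y_1)-G(Y_2)\}\big]+o(1),\qquad\E G(Y_1)^2\le\tfrac\rho2+o(1).
\end{equation}

\emph{Reduction to monotone functions.} Fix $\mathcal G$. We first show that the expectation in the first inequality of \eqref{eq:G} does not decrease if $(R(Y),G(Y))$ is replaced by the pair of quantile transforms $(Q_R(U),Q_G(U))$, with a common uniform $U$.

For a finite list of pairs $(r_i,x_i)$, consider $\sum_{i,k}I\{r_i>r_k\}\psi(x_i-x_k)$. If $r_i<r_j$ and $x_i>x_j$, exchange $x_i$ and $x_j$. The term for this pair increases. The terms involving a third index $k$ change by
\begin{align*}
&(I\{r_j>r_k\}-I\{r_i>r_k\})\{\psi(x_i-x_k)-\psi(x_j-x_k)\}\\
&\quad+(I\{r_k>r_i\}-I\{r_k>r_j\})\{\psi(x_k-x_j)-\psi(x_k-x_i)\}\ \ge\ 0 .
\end{align*}
Finitely many exchanges sort the list. Apply this to an i.i.d.\ sample and let its size grow. The empirical quantile functions converge almost everywhere, and in the interior of the quantile interval of an atom they eventually equal that atom. The assertion follows by bounded convergence.

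Now put $g(r)=\E\{Q_G(U)\mid Q_R(U)=r\}$. This function is nondecreasing, and its variance is at most $\E\{G(Y_1)^2\mid\mathcal G\}$. Since $\psi$ is concave on $[0,\infty)$, the conditional expectation in question is at most
\[
\E\big[I\{R>R'\}\psi\{g(R)-g(R')\}\big]=\E\,\Phi(|g(R)-g(R')|)-\tfrac12\le C^*\big(2\E\{G(Y_1)^2\mid\mathcal G\}\big)-\tfrac12 .
\]
The value $C^*(\rho)$ is the supremum of a concave functional over nondecreasing $g$, under the convex constraint $\Var g(R)\le\rho/2$. It is therefore nondecreasing and concave in $\rho$, and continuous for $\rho>0$. Jensen's inequality and \eqref{eq:G} give $\limsup\E\,\Coob\le C^*(\rho)$.

Replacing $f$ by $-f$ gives the statement on the infimum. For Bernoulli$(\pi)$ outcomes, the optimal $g$ has $g(1)-g(0)=\{\pi(1-\pi)\}^{-1/2}$, and the proportion of untied pairs tends to $2\pi(1-\pi)$. This gives \eqref{eq:auc}. \qed

\subsection*{A.5 Proof of Proposition 4}
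Condition on the data and on the masks of systems 1 and 2. Let $\bar R_x$ be the average of $R$ over systems $j\ge3$ with $X_j=x$. Almost surely, the proportions of such systems and their first four empirical moments converge.

Suppose first that $X_1=X_2=x$. In a given sample, let $W_i$ count the draws of system $i$, and let $L$ count the other draws with covariate $x$. Unless all three counts vanish,
\[
f_b(x)-\bar R_x=\frac{W_1(R_1-\bar R_x)+W_2(R_2-\bar R_x)+\sum_{k=1}^L\xi_k}{W_1+W_2+L}.
\]
Given the counts, the $\xi_k$ are i.i.d.\ and centered, with variance $\sigma_x^2+o(1)$ and bounded fourth moment. The $W_i$ have bounded moments and means $\{1-\gamma_i(b)\}/(1-q)+o(1)$. Also $L/n\to\mu_x$, and $\PP(L<\mu_xn/2)$ is exponentially small. Thus $f_b(x)-\bar R_x$ has mean
\[
\sum_{i=1}^2\frac{\{1-\gamma_i(b)\}(R_i-\bar R_x)}{(1-q)\mu_xn}+o(1/n),
\]
variance $\{1+o(1)\}\sigma_x^2/(\mu_xn)$, and fourth moment $O(n^{-2})$.

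The trees are conditionally independent, and $S_1-S_2=\sum_b\beta_b\{f_b(x)-\bar R_x\}$ with $\max_b|\beta_b|=O_p(1/B)$. Lyapunov's theorem and the limits of $\alpha_i$ and $B\|\beta\|^2$ in Section A.3 give
\[
\mu_xn(S_1-S_2)\ \Rightarrow\ \mathcal N\big(R_2-R_1,\ 2(e-1)\mu_x\sigma_x^2/\rho\big).
\]
Multiplying the limiting expected sign by $\sgn(R_1-R_2)/2$ and by $\PP(X_1=X_2=x)=\mu_x^2$ gives the term indexed by $x$ in the proposition. Pairs of new systems with equal covariates contribute zero to $\Ctest-1/2$.

If $X_1=x\ne x'=X_2$, the same moment bounds give $S_1-S_2=\bar R_x-\bar R_{x'}+O_p(1/n)$, for both OOB and new systems. The variable $\sqrt n(\bar R_x-\bar R_{x'})$ is independent of the two histories being compared. It either diverges with a fixed sign or has a nondegenerate normal limit. Such pairs therefore contribute equally to the two expectations in the limit. \qed

\end{document}
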